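\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,geometry,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\C}{\mathcal C}
\newcommand{\B}{\mathcal B}
\newcommand{\K}{\mathcal K}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\na}{\nabla}
\newcommand{\eps}{\varepsilon}
\newcommand{\lead}{\rightsquigarrow}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\title{Switched diffusions, gradient extremals\\ and the removal of the Arrhenius law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study at low temperature $\eps$ the idealised switched process of Journel and Monmarch\'e, which alternates between a noisy gradient descent and a noisy saddle search along the lowest eigenvector of the Hessian. For a generic potential, in any dimension and at any switching rate, the process is proven to travel with no exponential cost along the curves where the gradient is parallel to this eigenvector. As a consequence, its mixing time is polynomial in $1/\eps$ for generic ferromagnetic potentials. It is polylogarithmic for generic asymptotically quadratic potentials with a simple lowest eigenvalue and no critical point of index larger than one. The number and the depths of the wells are arbitrary. When the two lowest eigenvalues are allowed to cross, the Arrhenius law can persist.
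\end{abstract}

\section{Introduction}

\subsection{Overview}

The Langevin diffusion $\dd X_t=-\na U(X_t)\dd t+\sqrt{2\eps}\,\dd B_t$ obeys the Arrhenius law: it needs a time of order $e^{h/\eps}$ to leave a well of depth $h$ of the potential $U$ \cite{FW}. To explore the landscape faster, Journel and Monmarch\'e \cite{JM} proposed to alternate at Poisson times between this diffusion and a saddle search, in which the force is reversed along the lowest eigenvector $v_1$ of $\na^2U$. They proved that this \emph{idealised switched process} (ISP) is ergodic at fixed temperature, and observed a gain in numerical experiments. Their proof only uses that the drift is bounded, so it cannot distinguish the ISP from the Langevin diffusion. This leaves open the question which motivates the process: does switching remove the Arrhenius law?

One may doubt it, since the saddle search only converges locally and can be trapped inside a well \cite{LO}. However, we will not need it to converge. The average of the two drifts vanishes on the curve where $\na U$ is parallel to $v_1$, called the \emph{gradient extremal}. The imbalance between the times spent in the two modes acts as a scalar control, which generically suffices to follow this curve in both directions, including through its turning points and unstable parts. The Brownian noise is only needed at the critical points of $U$, where both drifts vanish. Near a minimizer or an index-1 saddle, the logarithm of the distance to that point behaves as a centred random walk, whence a time scale $\ln^2(1/\eps)$.

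For generic potentials, in any dimension and for any fixed switching rate, we obtain the following.
\begin{itemize}
\item If the gradient extremal joins a minimizer to an index-1 saddle, the ISP finds this saddle in a time of order $\ln^2(1/\eps)$ with a probability bounded from below, and this order is sharp. Between critical points of arbitrary indices, the cost is at most polynomial (Theorems~\ref{thm:edge} and~\ref{thm:mix}).
\item Consider a ferromagnetic energy on a connected graph,
\begin{equation}\label{eq:ferro}
U(x)=\sum_{i=1}^dW_i(x_i)+\frac12\sum_{i<j}J_{ij}(x_i-x_j)^2,\qquad J_{ij}\geqslant0,
\end{equation}
where the $W_i$ are confining and the $W_i''$ are bounded. The ISP mixes, passes from one extreme phase to the other and finds an index-1 saddle in a time polynomial in $1/\eps$. If there is no critical point of index $\geqslant2$, it visits all minimizers and all saddles in polylogarithmic time. This extends to order-preserving gradient flows for a general cone (Theorem~\ref{thm:coop}).
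\item If $U$ is asymptotically quadratic, has no critical point of index $\geqslant2$, and the lowest eigenvalue of $\na^2U$ is everywhere simple, the mixing time is polylogarithmic (Theorem~\ref{thm:one}). Without the last condition it can be exponential (Proposition~\ref{prop:trap}).
\end{itemize}

These are statements on the dependence on $\eps$. We do not control how the constants and exponents depend on $U$ or on the dimension, and the exponents in the mixing bounds are not claimed to be optimal. The equilibrium of the ISP is not the Gibbs measure, so fast mixing alone does not imply that the global minimizer is found.

The remainder of the introduction defines the gradient extremal and the process, and discusses earlier work. Section~\ref{sec:theory} contains the general estimates, which are applied to three families of landscapes in Section~\ref{sec:land}.

\subsection{Gradient extremals}

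Throughout, $d\geqslant2$ and $U\in C^\infty(\R^d)$ satisfies $x\cdot\na U(x)\geqslant\rho|x|^2-C$ for some $\rho,C>0$. We write $\C$ for its set of critical points, $\lambda_1\leqslant\dots\leqslant\lambda_d$ for the eigenvalues of $\na^2U$, $v_1$ for a measurable unit eigenvector associated with $\lambda_1$, and $\mathcal S=\{\lambda_1=\lambda_2\}$. The index of a critical point is the number of negative eigenvalues, and minimizer means local minimizer. Set
\[
g=v_1\cdot\na U,\qquad G=gv_1,\qquad F=-\na U+G .
\]
The fields $F$ and $G$ are smooth outside $\mathcal S$. The gradient extremal is
\[
\Gamma=\{x\notin\mathcal S,\ F(x)=0\}.
\]
Let $P$ be the orthogonal projection on $v_1^\perp$, $\Lambda$ the restriction of $\na^2U$ to $v_1^\perp$, and $T$ the symmetric matrix $\na^3U[v_1,\cdot,\cdot]$. Since $Dv_1=-(\Lambda-\lambda_1)^{-1}PT$, at a point of $\Gamma$ and in the decomposition $\R v_1\oplus v_1^\perp$ we have
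\begin{equation}\label{eq:DF}
DF=-P\na^2U+gDv_1=\begin{pmatrix}0&0\\ a&A\end{pmatrix},\qquad
\begin{array}{l}a=-g(\Lambda-\lambda_1)^{-1}PTv_1,\\ A=-\Lambda-g(\Lambda-\lambda_1)^{-1}PTP.\end{array}
\end{equation}
The matrix $(\Lambda-\lambda_1)A$ is symmetric and $\Lambda-\lambda_1$ is positive definite. Hence \emph{$A$ is diagonalizable with real eigenvalues}. We call $x\in\Gamma$ a \emph{Kalman point} if $a,Aa,\dots,A^{d-2}a$ span $v_1^\perp$. The potential is said to be \emph{regular} if:
\begin{itemize}
\item[(R1)] its critical points are non-degenerate and do not belong to $\mathcal S$;
\item[(R2)] $DF$ has rank $d-1$ on $\Gamma$;
\item[(R3)] Kalman points are dense in the part of $\Gamma$ where $A$ has a positive eigenvalue.
\end{itemize}

\begin{prop}\label{prop:generic}
For any $U$ and Lebesgue-almost every polynomial $q$ of degree at most $3$, the potential $U+e^{-|x|^2}q(x)$ is regular. A potential of the form \eqref{eq:ferro} becomes regular when each $W_i(s)$ is replaced by $W_i(s)+e^{-s^2}q_i(s)$, for almost all polynomials $q_1,\dots,q_d$ of degree at most $3$.
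\end{prop}

\begin{proof}
Let $\omega\in\R^n$ be the coefficients and $U_\omega$ the perturbed potential. The map $j(x,\omega)=(\na U_\omega,\na^2U_\omega,\na^3U_\omega)(x)$ is a submersion onto $\R^d\times\mathcal J_2\times\mathcal J_3$. In the first case $\mathcal J_2$ and $\mathcal J_3$ consist of all symmetric tensors. In the second, $\mathcal J_2$ consists of the matrices with off-diagonal entries $-J_{ij}$, and $\mathcal J_3$ of the diagonal tensors. Almost every matrix of $\mathcal J_2$ is invertible with simple spectrum. So the pairs $(x,\omega)$ which violate (R1) form a null subset of the $n$-dimensional manifold $\{\na U_\omega(x)=0\}$, and project on a null set of parameters.

Let $\mathcal Z$ be the set of jets for which $\lambda_1$ is simple and the gradient is parallel to $v_1$. It is a submanifold of codimension $d-1$. By parametric transversality, $j(\cdot,\omega)$ is transverse to $\mathcal Z$ for almost all $\omega$, which is (R2).

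Fix $g\neq0$ and a Hessian with simple spectrum. The determinant of $(a,Aa,\dots,A^{d-2}a)$ is a polynomial on $\mathcal J_3$. There is a tensor for which $Tv_1$ has a non-zero component on each eigenvector of $\Lambda$. Indeed $Tv_1$ can be any vector; in the second case this is because the entries of $v_1$ do not vanish, by the Perron--Frobenius theorem. For small non-zero multiples of this tensor, $A$ is close to $-\Lambda$ and the determinant is non-zero by the Vandermonde formula. Hence the non-Kalman jets are a null subset of $\mathcal Z$, and their preimage is null in $j^{-1}(\mathcal Z)$. By Fubini's theorem, for almost all $\omega$ the non-Kalman points have zero length in $\Gamma$.
\end{proof}

For a regular potential, $\C$ is finite and $\Gamma$ is a closed one-dimensional submanifold of $\R^d\setminus\mathcal S$. It passes through each $c\in\C$ with tangent $v_1(c)$. The components of $\Gamma\setminus\C$ adjacent to $c$ are the \emph{branches} of $c$. A branch either leaves every compact subset of $\R^d\setminus\mathcal S$, or has a critical point at its other end. In the second case we call it an \emph{arc}.

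\begin{lem}\label{lem:parity}
The indices of the two ends of an arc have opposite parities.
\end{lem}

\begin{proof}
Choose $v_1$ continuously along the arc, and define a vector $e(x)$ by $e\cdot\xi=\det(DF+v_1\xi^T)$ for all $\xi\in\R^d$. By \eqref{eq:DF} and (R2), $e$ is a continuous non-vanishing tangent field, up to the ends. At a critical point, $\na g=\lambda_1v_1$ and $e\cdot\na g=(-1)^{d-1}\det\na^2U$. As $g$ vanishes at the two ends and not between them, $e\cdot\na g$ has opposite signs there.
\end{proof}

For $c,c'\in\C$, write $c\to c'$ if they are the two ends of an arc, or if a trajectory of $\dot x=-\na U(x)$ goes from $c$ to $c'$. We say that $c'$ is \emph{accessible} from $c$ if $c'=c$ or $c\to\dots\to c'$.

\subsection{The stochastic process}

Fix a rate $\nu>0$ and a radius $R$ such that the open ball $\B(0,R)$ contains $\C$ and, if $U$ is regular, all the arcs. Let $\sigma_t\in\{-1,1\}$ change sign at rate $\nu$; we call it the \emph{signal}. With an independent Brownian motion $B$, the ISP solves
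\begin{equation}\label{eq:ISP}
\dd X_t=\big(-\na U(X_t)+(1+\sigma_t)\mathbf 1_{|X_t|<R}\,G(X_t)\big)\dd t+\sqrt{2\eps}\,\dd B_t .
\end{equation}
For $\sigma_t=-1$ this is the Langevin diffusion. For $\sigma_t=1$ the drift in $\B(0,R)$ is $-(I-2v_1v_1^T)\na U$. The cut-off is the one suggested in \cite[Section 3]{JM}. On the torus it is not needed, and Section~\ref{sec:theory} applies with the same proofs. In $\Omega=\B(0,R)\setminus\mathcal S$ the drift is $F+\sigma_tG$, which leads to the control system
\begin{equation}\label{eq:control}
\dot x_t=F(x_t)+u_tG(x_t),\qquad |u_t|\leqslant1 .
\end{equation}

The drift of \eqref{eq:ISP} is measurable and locally bounded, and the generator satisfies
\begin{equation}\label{eq:Lyap}
\mathcal L|x|^2\leqslant-\rho|x|^2+C
\end{equation}
uniformly in $\eps\leqslant1$. Hence $(X,\sigma)$ is a well-defined strong Markov process \cite{Ver}, with a unique invariant law $\pi_\eps$ by ellipticity and Harris' theorem. We write $\tau(E)$ for the hitting time of a set $E$ by $X$. The \emph{core} of $c\in\C$ is the closed ball $\B_c$ of centre $c$ and radius $\sqrt\eps$. We set $\tau_c=\tau(\B_c)$ and
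\[
t_c=\sup\E_x\tau_c,\qquad t_{\rm mix}=\inf\Big\{t,\ \sup\|\mathrm{Law}_x(X_t,\sigma_t)-\pi_\eps\|_{TV}\leqslant\tfrac14\Big\},
\]
where the suprema run over $|x|\leqslant R$ and $\sigma_0=\pm1$. Finally,
\[
L=\tfrac12\ln(1/\eps),\qquad\text{so that }\sqrt\eps=e^{-L}.
\]
All estimates are meant for $\eps$ small enough and for both values of $\sigma_0$. The letters $C$ and $p$ denote positive constants independent of $\eps$, which may change from line to line.

\subsection{Related works}

The saddle search in \eqref{eq:ISP} is the idealised form of the gentlest ascent dynamics of E and Zhou \cite{EZ}. Levitt and Ortner \cite{LO} showed that it can be trapped by points of $\mathcal S$. They proved global convergence when $\lambda_1<0<\lambda_2$ everywhere and $|\na U|\to\infty$, a situation with no minimizer. For stochastic versions, the guarantees of \cite{SZD} are local, unless the potential is convex-concave or has a nearly constant Hessian. Another stochastic approach to saddle points is \cite{LP}, and \cite{ERY} lowers the Arrhenius exponent of a radial double well by modifying the diffusion coefficient. We know of no earlier bound showing that the ISP is faster than the Langevin diffusion.

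Gradient extremals come from theoretical chemistry, where they are traced numerically as reaction paths \cite{HNR,Quapp}. There the term covers all eigenvectors, whereas we only use the lowest one. Bofill and Quapp \cite{BQ} read the gentlest ascent dynamics as a control problem in which the direction is the control; in \eqref{eq:control} the direction is imposed. Moving slowly along a curve of equilibria is the quasi-static deformation method of Coron and Tr\'elat \cite{CT}. Lemma~\ref{lem:parity} is the orientation argument of degree theory \cite{Milnor}, and Section~\ref{sec:coop} uses classical ideas on monotone flows \cite{Smith}.

The link between random switching and control is standard \cite{BH,BLMZ}. Near a common zero of the vector fields, the behaviour depends on the sign of a Lyapunov exponent \cite{BS}. For degenerate diffusions, a small additional noise then produces polynomial time scales \cite{FK}. For the ISP this exponent is exactly zero at all minimizers and index-1 saddles.

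\section{Theoretical analysis}\label{sec:theory}

In this section $U$ is regular. Write $x\lead x'$ if, for every neighbourhood $V'$ of $x'$, there are $T,p>0$ and a neighbourhood $V$ of $x$ such that $\P_y(X_T\in V')\geqslant p$ for all $y\in V$ and all small $\eps$. This relation is transitive, and $\{x',\ x\lead x'\}$ is closed. The first two lemmas turn deterministic trajectories into lower bounds on probabilities.

\begin{lem}\label{lem:support}
If a solution of \eqref{eq:control} contained in $\Omega$, or any gradient descent trajectory, goes from $x$ to $x'$, then $x\lead x'$.
\end{lem}

\begin{proof}
Let $T$ be the duration. Cut $[0,T]$ into $n$ equal intervals, and on each of them replace $u$ by the value $1$ followed by the value $-1$, with the same mean. Call $u^{(n)}$ this control. Considering the signals close to $u^{(n)}$ for large $n$, we see that for all $\eta>0$ the event $\sup_{t\leqslant T}|\int_0^t(\sigma_s-u_s)\dd s|\leqslant\eta$ has positive probability. On this event, $|\int_0^t(\sigma_s-u_s)G(x_s)\dd s|\leqslant C\eta$ by integration by parts. Gronwall's lemma gives
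\[
\sup_{t\leqslant T}|X_t-x_t|\leqslant C\Big(\eta+|X_0-x|+\sqrt\eps\sup_{t\leqslant T}|B_t|\Big)
\]
as soon as the right-hand side is small. For a gradient descent, ask instead that $\sigma=-1$ on $[\eta,T]$.
\end{proof}

\begin{lem}\label{lem:tube}
Fix $K\geqslant1$. Let $T\geqslant1$, and let $(x_t)_{t\leqslant T}$ be a solution of \eqref{eq:control} in a fixed compact subset of $\Omega$, or a gradient descent ($u\equiv-1$) in a fixed compact subset of $\R^d$. Assume that $|X_0-x_0|\leqslant K\sqrt\eps$.
\begin{itemize}
\item[(a)] Given a signal equal to $u$, the law of $X_T$ is at least $p^T$ times the uniform law on $\B(x_T,K\sqrt\eps)$.
\item[(b)] If $u\equiv1$ or $u\equiv-1$, and $T\leqslant KL$, then $\P(|X_{T+\eps}-x_T|\leqslant\sqrt\eps/2)\geqslant\eps^C$.
\end{itemize}
\end{lem}

\begin{proof}
Until it leaves $\B(0,2K)$, the process $(X_t-x_t)/\sqrt\eps$ is $\sqrt2B$ plus a drift bounded uniformly in $\eps$. At times in $[1,2]$, the transition density of such a killed diffusion is bounded below on $\bar\B(0,K)^2$ by a constant depending only on $d$, $K$ and the bound on the drift \cite{Aronson}. Iterating gives (a). For (b), the signal equals $u$ on $[\eps,T+\eps]$ with probability at least $\eps^C$, and $|X_\eps-X_0|\leqslant C\sqrt\eps$ with conditional probability at least $1/2$. Then apply (a) with a larger $K$.
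\end{proof}

\subsection{Control along an arc}

Let $x$ be a Kalman point of an arc. By \eqref{eq:DF}, the linear system $\dot\xi=DF(x)\xi+uG(x)$ satisfies the Kalman rank condition. So there are bounded functions $u^1,\dots,u^d$ on $[0,1]$ such that the endpoint of \eqref{eq:control}, started from $x$ with control $\sum\alpha_iu^i$, is a local diffeomorphism in $\alpha$ at $0$. By the implicit function theorem, $x$ has an open neighbourhood $O_x$ in which any point can be steered to any other by a small control of this form, see \cite[Theorem 3.8]{Coron}.

\begin{prop}\label{prop:control}
Let $\gamma$ be an arc. If $x\in\gamma$ is a Kalman point, or if $A(x)$ has no positive eigenvalue, then $x\lead x'$ for all $x'\in\bar\gamma$.
\end{prop}

\begin{proof}
Call such points $x$ admissible. They are dense in $\gamma$ by (R3). By transitivity and compactness, it suffices to show that each $x_*\in\gamma$ lies in an open sub-arc $\gamma_*$ such that $x\lead x'$ for all $x,x'\in\gamma_*$ with $x$ admissible.

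\emph{Choice of a feedback.} We look for $k\in\R^d$ such that $\bar A=DF(x_*)+G(x_*)k^T$ has no eigenvalue on the imaginary axis. Since $g(x_*)\neq0$, the matrix $\bar A$ is \eqref{eq:DF} with an arbitrary first row. If $A$ is invertible, take the row $(-1,0)$. Otherwise, by (R2) and diagonalizability, $0$ is a simple eigenvalue of $A$, with a left eigenvector $l$ such that $b=l\cdot a\neq0$. Take the row $(-1,-bl^T)$. For $(z,y)\in\R\times v_1^\perp$ evolving with $\bar A$, the pair $(z,l\cdot y)$ then evolves with the matrix $\left(\begin{smallmatrix}-1&-b\\ b&0\end{smallmatrix}\right)$, and $\bar A=A$ on the invariant subspace $\{z=l\cdot y=0\}$. In both cases, the spectrum of $\bar A$ consists of the non-zero eigenvalues of $A$, which are real, and of numbers with negative real part.

\emph{A slow trajectory.} Let $w:\R\to\gamma_*$ be a $C^1$ path equal to $x$ on $\R_-$ and to $x'$ on $[1,\infty)$. For $\delta>0$, the pair $x_t=w(\delta t)+\xi_t$, $u_t=k\cdot\xi_t$ solves \eqref{eq:control} if $\xi$ is small and
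\[
\dot\xi_t-\bar A\xi_t=\mathcal R(\xi_t,w(\delta t))-\delta w'(\delta t),
\]
where $\mathcal R(\xi,w)=F(w+\xi)+(k\cdot\xi)G(w+\xi)-\bar A\xi$. We have $\mathcal R(0,w)=0$ for $w\in\gamma$, and $\partial_\xi\mathcal R(0,x_*)=0$. Since $\bar A$ is hyperbolic, $\partial_t-\bar A$ has a bounded inverse on the bounded continuous functions on $\R$. If $\gamma_*$ is short enough, the contraction principle thus gives, for all small $\delta$, a solution with $\|\xi\|_\infty\leqslant C\delta$. By Lemma~\ref{lem:support}, $x+\xi_0\lead x'+\xi_{1/\delta}$.

\emph{Reaching this trajectory.} If $A(x_*)$ has no positive eigenvalue, then $\bar A$ is stable. The inverse of $\partial_t-\bar A$ preserves the functions which vanish on $\R_-$, and $\xi_0=0$. Otherwise, shorten $\gamma_*$ so that $A$ has a positive eigenvalue on it. Then $x$ is a Kalman point, and $x+\xi_0\in O_x$ for small $\delta$. In both cases $x\lead x'+\xi_{1/\delta}$, and we let $\delta\to0$.
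\end{proof}

\subsection{Minimizers and index-1 saddles}

Let $c$ have index $0$ or $1$. Take it as the origin, and write $x=(z,y)$ in $\R v_1(c)\oplus v_1(c)^\perp$, and likewise $B=(B^1,B')$. Set $\kappa=\lambda_1(c)\neq0$, $\lambda=\lambda_2(c)>0$ and $\Lambda=\Lambda(c)$. Near $c$, the drift is $(\sigma\kappa z,-\Lambda y)+O(|x|^2)$. We compare $-\ln|z_t|$ with
\[
D_t=D_0-\kappa\int_0^t\sigma_s\,\dd s .
\]
Let $\ell$ be a large constant, $L\geqslant4\ell$ and $D_0\in(\ell,L-\ell)$. Let $\theta$ be the exit time of $D$ from $(\ell,L-\ell)$, and $\mathcal I=\{D_\theta=L-\ell\}$. The process $M_t=D_t-\kappa\sigma_t/(2\nu)$ is a martingale with jumps of size $h=|\kappa|/\nu$ and bracket $\kappa^2t/\nu$. Optional stopping gives
\begin{equation}\label{eq:ruin}
\big|(L-2\ell)\P(\mathcal I)-(D_0-\ell)\big|\leqslant h,\qquad \E\theta=\frac{\nu}{\kappa^2}\E(M_\theta-M_0)^2\leqslant CL^2 .
\end{equation}
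Let $\mathcal G$ be the event that
\begin{gather}
\int_0^\theta\big(e^{-D_s/3}+e^{2(D_s-L)}\big)\dd s\leqslant e^{-\ell/8},\label{eq:G1}\\
D_t\leqslant\tfrac54D_s+\tfrac\lambda2(t-s)\qquad\text{for all }0\leqslant s\leqslant t\leqslant\theta.\label{eq:G2}
\end{gather}
In the next two lemmas, the constants do not depend on $\ell$ or $D_0$.

\begin{lem}\label{lem:signal}
There is $q_0>0$ such that $\P(\mathcal G^c)\leqslant Ce^{-q_0\ell}$ and $\P(\mathcal G^c\cap\mathcal I)\leqslant Ce^{-q_0\ell}(\P(\mathcal I)+1/L)$.
\end{lem}

\begin{proof}
For $q\neq0$, the drift of $e^{qM_t}$ is $\nu(e^{qj}-1-qj)e^{qM_t}$, where $j=\kappa\sigma_t/\nu$. The prefactor is bounded below by a positive constant depending on $q$, and above by $Cq^2$ if $|q|\leqslant1$. Dynkin's formula gives $\E\int_0^\theta e^{qD_s}\dd s\leqslant C_q\E e^{qD_\theta}$. In particular, for $q>0$,
\begin{equation}\label{eq:occ}
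\E\int_0^\theta e^{-qD_s}\dd s\leqslant C_qe^{-q\ell},\qquad \E\int_0^\theta e^{2(D_s-L)}\dd s\leqslant Ce^{-2\ell}\Big(\P(\mathcal I)+\frac1L\Big).
\end{equation}
By \eqref{eq:ruin}, at any stopping time $\zeta\leqslant\theta$,
\begin{equation}\label{eq:cond}
\P(\mathcal I\mid\mathcal F_\zeta)\leqslant2D_\zeta/L .
\end{equation}
Hence $\E[\mathbf 1_{\mathcal I}\int_0^\theta e^{-D_s/3}\dd s]\leqslant Ce^{-\ell/4}/L$. Markov's inequality now gives both bounds for the failure of \eqref{eq:G1}.

For $n\in\mathbb N$, let $\zeta_n$ be the first time $t\geqslant n$ at which $D_t\geqslant\frac54(D_n-|\kappa|)+\frac\lambda2(t-n-1)$. If \eqref{eq:G2} fails at $(s,t)$, then $\zeta_n\leqslant\theta$ for $n=\lfloor s\rfloor$. Fix $q>0$ so small that $\exp(q[M_t-M_n-\frac\lambda4(t-n)])$ is a supermartingale for $t\geqslant n$. At $t=\zeta_n\leqslant\theta$, its value is at least
\[
C^{-1}\exp\Big(\frac q4\big[D_n+\lambda(t-n)\big]\Big)\geqslant C^{-1}e^{qD_n/8}(1+D_t),
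\]
because $D_t\leqslant D_n+|\kappa|(t-n)$. By optional stopping and \eqref{eq:occ},
\[
\sum_n\E\big[(1+D_{\zeta_n})\mathbf 1_{\zeta_n\leqslant\theta}\big]\leqslant C\,\E\sum_{n\leqslant\theta}e^{-qD_n/8}\leqslant Ce^{-q\ell/8}.
\]
With \eqref{eq:cond}, this gives both bounds for the failure of \eqref{eq:G2}.
\end{proof}

\begin{lem}\label{lem:track}
Let $\ell$ be large, $|z_0|\leqslant e^{-D_0}$ and $|y_0|\leqslant\max(e^{-5D_0/4},\sqrt\eps)$. Given a signal in $\mathcal G\cap\{\theta\leqslant L^3\}$, with probability at least $1-Ce^{-\ell/8}$ we have $|y_\theta|\leqslant3e^{-D_\theta}$ and, for all $t\leqslant\theta$,
\[
|X_t|\leqslant5e^{-2D_t/3},\qquad |e^{D_t}z_t-e^{D_0}z_0|\leqslant\tfrac12 .
\]
\end{lem}

\begin{proof}
Set $Z_t=\sqrt{2\eps}\int_0^te^{D_s}\dd B^1_s$ and $Y_t=\sqrt2\int_0^te^{-\Lambda(t-s)}\dd B'_s$. Given the signal, these are independent centred Gaussian processes. As long as $X$ stays near $c$, variation of constants gives
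\begin{align}
|e^{D_t}z_t-e^{D_0}z_0-Z_t|&\leqslant C\int_0^te^{D_s}|X_s|^2\dd s,\label{eq:z}\\
|y_t-\sqrt\eps\,Y_t|&\leqslant e^{-\lambda t}|y_0|+C\int_0^te^{-\lambda(t-s)}|X_s|^2\dd s.\label{eq:y}
\end{align}
The variance of $Z_\theta$ is at most $2e^{-\ell/8}$ by \eqref{eq:G1}, and $\E\sup_{[n,n+1]}|Y|^2\leqslant C$ for all $n$. So, with the required probability,
\[
\sup_{t\leqslant\theta}|Z_t|\leqslant\tfrac14,\qquad\sup_{t\leqslant\theta}|Y_t|\leqslant e^{L/3},\qquad|Y_\theta|\leqslant e^\ell .
\]
On this event, suppose that $|X_s|\leqslant5e^{-2D_s/3}$ up to some time $t\leqslant\theta$. By \eqref{eq:G1}, the right-hand side of \eqref{eq:z} is at most $Ce^{-\ell/8}\leqslant1/4$. By \eqref{eq:G2}, $e^{-\lambda(t-s)/2}e^{-5D_s/4}\leqslant e^{-D_t}$, so the right-hand side of \eqref{eq:y} is at most $(1+Ce^{-\ell/12})e^{-D_t}\leqslant2e^{-D_t}$. Therefore
\[
|X_t|\leqslant\tfrac32e^{-D_t}+2e^{-D_t}+e^{-2L/3}<5e^{-2D_t/3}.
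\]
By continuity, these bounds hold up to time $\theta$. Finally $\sqrt\eps|Y_\theta|\leqslant e^{\ell-L}\leqslant e^{-D_\theta}$.
\end{proof}

\begin{prop}\label{prop:low}
Let $c$ have index $0$ or $1$.
\begin{itemize}
\item[(a)] There are an open neighbourhood $V_c$ of $c$ independent of $\eps$, a stopping time $\vartheta$ of the signal with $\E\vartheta\leqslant CL$, and an event $\mathcal E\subset\{\vartheta\leqslant CL^2\}$ determined by the signal up to time $\vartheta$, with $\P(\mathcal E)\geqslant p/L$, such that the following holds. For all $X_0\in V_c$, given a signal in $\mathcal E$, the law of $X_\vartheta$ is at least $p$ times the uniform law on $\B_c$.
\item[(b)] Let $E_\pm=\{\frac12\leqslant\pm e^\ell z\leqslant\frac32,\ |y|\leqslant3e^{-\ell}\}$. For all large $\ell$, both signs and $x\in\B_c$, we have $\P_x(\tau(E_\pm)\leqslant CL^2)\geqslant p$.
\item[(c)] For all $r,t>0$,
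\[
\liminf_{\eps\to0}\inf_{x\in\B_c}\P_x\Big(\sup_{s\leqslant tL^2}|X_s-c|<r\Big)\geqslant\P\Big(\sup_{s\leqslant t}|B^1_s|<\frac{\sqrt\nu}{2|\lambda_1(c)|}\Big).
\]
\end{itemize}
\end{prop}

\begin{proof}
(a) Take $D_0=\ell+2h$ and $V_c=\B(c,e^{-5D_0/4})$. By \eqref{eq:ruin}, $h/L\leqslant\P(\mathcal I)\leqslant6h/L$ and $\E\theta\leqslant C(L^2\P(\mathcal I)+1)\leqslant CL$. Let $\mathcal E=\mathcal I\cap\mathcal G\cap\{\theta\leqslant C_1L^2\}$. For $\ell$ and $C_1$ large, $\P(\mathcal E)\geqslant h/(2L)$ by Lemma~\ref{lem:signal} and Markov's inequality. Given a signal in $\mathcal E$, Lemma~\ref{lem:track} shows that $|X_\theta|\leqslant5e^\ell\sqrt\eps$ with probability at least $1/2$. Set $\vartheta=\theta+1$, and apply Lemma~\ref{lem:tube}(a) to the constant trajectory $c$.

(b) We first move away from the core. Take $D_0=0.9L$, and let $\theta'$ be the exit time of $D$ from $(0.85L,0.95L)$. With probability at least $1/4$, the signal is in $\mathcal G$ and satisfies $\theta\leqslant CL^2$ and $D_{\theta'}=0.85L$. Fix such a signal. The variance of $Z_{\theta'}$ is at least $pe^{-0.2L}$ and the covariance of $Y_{\theta'}$ is bounded. So the event
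\[
\pm Z_{\theta'}\geqslant3e^{-0.1L},\qquad|Y_{\theta'}|\leqslant\tfrac12
\]
has probability at least some $p_0>0$ independent of $\ell$. For large $\ell$, it occurs together with the conclusion of Lemma~\ref{lem:track} with probability at least $p_0/2$. At time $\theta'\geqslant0.05L/|\kappa|$, the right-hand side of \eqref{eq:z} is then $O(L^2e^{-0.85L/3})=o(e^{-0.1L})$, and that of \eqref{eq:y} is $o(\sqrt\eps)$. Since $|e^{D_0}z_0|\leqslant e^{-0.1L}$, we have shown that, with probability at least $p_0/8$,
\[
\theta'\leqslant CL^2,\qquad e^{-0.95L}\leqslant\pm z_{\theta'}\leqslant e^{-0.85L},\qquad|y_{\theta'}|\leqslant\sqrt\eps .
\]
Restart at time $\theta'$ with the new value $D_0=-\ln|z_{\theta'}|$. By \eqref{eq:ruin} and Lemma~\ref{lem:signal}, the event $\mathcal I^c\cap\mathcal G\cap\{\theta\leqslant CL^2\}$ has probability at least $1/40$ for $\ell$ and $C$ large. On it, Lemma~\ref{lem:track} gives $X_\theta\in E_\pm$ with probability at least $1/2$.

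(c) Take $D_0=L/2$. By Lemmas~\ref{lem:signal} and~\ref{lem:track}, $|X|\leqslant5e^{-2\ell/3}$ on $[0,\theta]$ with probability at least $1-Ce^{-q_0\ell}-Ce^{-\ell/8}-C/L$. By the invariance principle for martingales with bounded jumps, $(D_{sL^2}-D_0)/L$ converges in law to $|\kappa|\nu^{-1/2}B^1_s$ as a process. Let $\eps\to0$, then $\ell\to\infty$.
\end{proof}

\subsection{Critical points of higher index}

Such a point is repelling in a common direction for both modes. To reach its core at polynomial cost, we need a trajectory with a bounded number of switches which lands exactly on a stable manifold.

\begin{prop}\label{prop:high}
Let $c$ have index at least $2$ and be an end of an arc $\gamma$.
\begin{itemize}
\item[(a)] There is an open set $V$ meeting $\gamma$ such that $\P_x(\tau_c\leqslant CL)\geqslant\eps^C$ for all $x\in V$.
\item[(b)] Some point $w_-$ of a gradient descent trajectory issued from $c$ satisfies $w_-\lead x'$ for all $x'\in\bar\gamma$.
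\end{itemize}
\end{prop}

\begin{proof}
Use coordinates $(z,y)$ at $c$ as above. For constant $u$, the linearization of $F+uG$ at $c$ is $\mathrm{diag}(u\kappa,-\Lambda)$, with $\kappa=\lambda_1(c)<0$. It is hyperbolic for $u\neq0$, and its stable and unstable subspaces only depend on the sign of $u$.

The system $\dot x=F+uG$, $\dot u=0$ has at $(c,0)$ a $C^3$ centre manifold $y=\phi(z,u)$, which is locally invariant and contains all nearby equilibria \cite{Van}. These include $\Gamma\times\{0\}$ and $\{c\}\times\R$. So the reduced field vanishes for $u=0$ and for $z=0$, and reads
\[
\dot z=uz\big(\kappa+O(|z|+|u|)\big).
\]
Near $c$, the matrix $A$ is close to $-\Lambda$ and has a positive eigenvalue. By (R3) we can pick a Kalman point $x_*=(z_*,\phi(z_*,0))$ of $\gamma$ close to $c$. Fix $u>0$ so small that both points $x_\pm=(z_*,\phi(z_*,\pm u))$ are in $O_{x_*}$. The forward orbit of $x_+$ under $F+uG$ and the backward orbit of $x_-$ under $F-uG$ converge to $c$.

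Take a small disc in $O_{x_*}$ through $x_+$, transverse to the stable manifold of $c$ for $F+uG$ and of complementary dimension. By the inclination lemma \cite{PdM}, its forward images contain discs which converge in the $C^1$ sense to the local unstable manifold. The latter is transverse at $c$ to the local stable manifold for $F+G$. Hence the flow of $F+uG$ carries, within $\Omega$, some point of $O_{x_*}$ to a point $w_+$ whose orbit under $F+G$ converges to $c$. The same argument in reversed time gives a point $w_-$ of the unstable manifold of $c$ for $F-G=-\na U$, which the flow of $F-uG$ carries into $O_{x_*}$. Thus $w_-\lead x_*$, and (b) follows from Proposition~\ref{prop:control}.

For (a), let $\Psi(x,\alpha)$ be the endpoint of \eqref{eq:control} started from $x$, with the control $\sum\alpha_iu^i$ followed by the constant $u$ during the time found above. For some $\alpha_*$, we have $\Psi(x_*,\alpha_*)=w_+$ and $\partial_\alpha\Psi(x_*,\alpha_*)$ is invertible. Replace the control by its $\pm1$-valued approximation of order $n$, as in the proof of Lemma~\ref{lem:support}. The new endpoint maps $\Psi_n$ are continuous and converge to $\Psi$ uniformly near $(x_*,\alpha_*)$. By stability of the Brouwer degree, there are $n$ and a neighbourhood $V$ of $x_*$ such that $\Psi_n(x,\alpha)=w_+$ has a solution $\alpha$ near $\alpha_*$ for every $x\in V$.

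The corresponding control has at most $2n$ switches. With probability at least $\eps^{n+1}$, the signal agrees with it outside a set of times of measure $O(\sqrt\eps)$. Given such a signal, by Gronwall's lemma, $X$ ends within $C\sqrt\eps$ of $w_+$ with probability at least $1/2$. The orbit of $w_+$ under $F+G$ is within $\sqrt\eps/2$ of $c$ at a time $CL$, and Lemma~\ref{lem:tube}(b) concludes.
\end{proof}

\subsection{Transition and mixing times}

\begin{thm}\label{thm:edge}
Let $U$ be regular, $c\to c'$ and $x\in\B_c$. Then
\[
\P_x(\tau_{c'}\leqslant CL^2)\geqslant\eps^C .
\]
If $c$ and $c'$ have index at most $1$ then, for every fixed $r>0$,
\[
\P_x\big(\tau(\B(c',r))\leqslant CL^2\big)\geqslant p,\qquad\P_x(\tau_{c'}\leqslant CL^2)\geqslant p/L .
\]
In this case the order $L^2$ is sharp: if $r<|c-c'|$, the probability of reaching $\B(c',r)$ in a time $o(L^2)$ tends to $0$.
\end{thm}

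\begin{proof}
Suppose first that $c$ and $c'$ are the ends of an arc $\gamma$, and let $V'$ be an open set which meets $\bar\gamma$.

Let $c$ have index at most $1$. Near $c$, $\Gamma$ is a graph $y=\phi(z)=O(z^2)$. With $w=y-\phi(z)$, the equation $\dot x=F(x)$ reads
\[
\dot z=O(|x||w|),\qquad\dot w=-\Lambda w+O(|x||w|).
\]
Start it from the set $E_\pm$ which lies on the side of $\gamma$. For large $\ell$, $w$ decays exponentially and $z$ moves by $O(e^{-2\ell})$. So the solution converges to a point of $\gamma$ at which $A$ has only negative eigenvalues. By Proposition~\ref{prop:control}, every $x''\in E_\pm$ satisfies $x''\lead x'$ for all $x'\in\bar\gamma$. By compactness of $E_\pm$ and Proposition~\ref{prop:low}(b), $V'$ is reached from $\B_c$ before time $CL^2$ with probability at least $p$.

If $c$ has index at least $2$, the gradient descent goes from $\B_c$ to $w_-$ in a time $O(L)$. By Lemma~\ref{lem:tube}(b) and Proposition~\ref{prop:high}(b), $V'$ is reached before time $CL$ with probability at least $\eps^C$.

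We conclude by taking for $V'$ the ball $\B(c',r)$, the set $V_{c'}$ of Proposition~\ref{prop:low}(a), or the set $V$ of Proposition~\ref{prop:high}(a).

Suppose now that a gradient descent trajectory goes from $c$ to $c'$. It converges exponentially at both ends, so Lemma~\ref{lem:tube}(b) gives the first bound. If both indices are at most $1$, then $c$ is an index-1 saddle. As $\ell\to\infty$, the sets $E_\pm$ shrink to $c$ and stay on opposite sides of its local stable manifold, which is tangent to $\{z=0\}$. So, for the right sign and large $\ell$, all the gradient descents started in $E_\pm$ follow the given trajectory and enter $\B(c',r)\cap V_{c'}$. We conclude with Lemma~\ref{lem:support} and Proposition~\ref{prop:low}(a,b). Sharpness follows from Proposition~\ref{prop:low}(c).
\end{proof}

By Lemma~\ref{lem:parity}, each branch of a minimizer therefore leads the process to a critical point of odd index, unless it runs into an eigenvalue crossing or to infinity.

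\begin{thm}\label{thm:mix}
Let $U$ be regular, with $N$ critical points.
\begin{itemize}
\item[(i)] If $c$ is accessible from every critical point, then $t_c\leqslant\eps^{-C}$ and $t_{\rm mix}\leqslant\eps^{-C}$. If moreover all indices are at most $1$, then $t_c\leqslant CL^{N+2}$ and $t_{\rm mix}\leqslant CL^{N+3}$.
\item[(ii)] If there are at least two minimizers, then $t_{\rm mix}\geqslant pL^2$.
\item[(iii)] Suppose that all indices are at most $1$ and that every minimizer is an end of an arc. For small $r>0$, let $\tau_*$ be the first time at which $X$ is within distance $r$ of a saddle. Then $\E_x\tau_*\leqslant CL^2$ for $|x|\leqslant R$, and $\E_x\tau_*\geqslant pL^2$ if $x$ is a minimizer.
\end{itemize}
\end{thm}

\begin{proof}
By \eqref{eq:Lyap}, $\E_x|X_t|^2\leqslant e^{-\rho t}|x|^2+K_0$ for some $K_0$. Let $\mathcal O$ be a closed ball which contains $\B(0,R)$ and $\{|x|^2\leqslant8K_0\}$, and outside which $\mathcal L|x|^2\leqslant-1$. Then $\E_x\tau(\mathcal O)\leqslant|x|^2$, and $\E_x|X_\zeta|^2\leqslant|x|^2+C\E_x\zeta$ for any stopping time $\zeta$. Suppose that for each starting point in $\mathcal O$ there is a stopping time $\zeta$ with $\E\zeta\leqslant T$ and $\P(\tau(E)\leqslant\zeta)\geqslant\beta$, where $T\geqslant1$. Restarting at the first visit to $\mathcal O$ after $\zeta$, we see that $s_n=\sup_{\mathcal O}\E_x(\tau(E)\wedge n)$ satisfies $s_n\leqslant CT+(1-\beta)s_n$. Hence
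\begin{equation}\label{eq:restart}
\sup_{x\in\mathcal O}\E_x\tau(E)\leqslant CT/\beta .
\end{equation}

(i) On a compact set, and at distance at least $\sqrt\eps/2$ from $\C$, non-degeneracy gives $|\na U|^2\geqslant p(\eps+\mathrm{dist}(U,U(\C)))$. Integrating $\frac{\dd}{\dd t}U(x_t)=-|\na U(x_t)|^2$, we find that a gradient descent started in $\mathcal O$ is within $\sqrt\eps/2$ of $\C$ at some time in $[1,CL]$. By Lemma~\ref{lem:tube}(b), the process enters a core before time $CL$ with probability at least $\eps^C$. If all indices are at most $1$, we argue differently. By Lemma~\ref{lem:support} and compactness, the process enters $\bigcup_{c'}V_{c'}$ in a bounded time with probability at least $p$. It then enters a core before time $CL^2$ with probability at least $p/L$. Applying Theorem~\ref{thm:edge} at most $N-1$ times, we get
\begin{equation}\label{eq:beta}
\inf_{x\in\mathcal O}\P_x(\tau_c\leqslant C_1L^2)\geqslant\beta,
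\end{equation}
with $\beta=\eps^C$ in general and $\beta=pL^{-N}$ in the second case. The bounds on $t_c$ follow from \eqref{eq:restart}.

For the mixing time, we may assume that $c$ is a minimizer, since one is accessible from $c$. By \eqref{eq:beta} and Proposition~\ref{prop:low}(c), at time $C_1L^2$ the process is in a prescribed small ball around $c$ with probability at least $p\beta$. One unit of time later it is in $V_c$, with $\sigma=1$, with probability at least $p\beta$. From there we apply Proposition~\ref{prop:low}(a), in which $\vartheta$ and $\mathcal E$ do not depend on the position. By the strong Markov property at $\vartheta$, there are a time $T=CL^2$ and a probability measure $\mu$ such that
\[
\mathrm{Law}_x(X_T,\sigma_T)\geqslant\alpha\mu\qquad\text{for all }x\in\mathcal O,\qquad\alpha=p\beta/L .
\]
Moreover $\E_x|X_T|^2\leqslant|x|^2/4+K_0$. Under these two conditions, \cite[Theorem 1.3]{HM} states that the kernel at time $T$ contracts the total variation distance weighted by $1+\alpha|x|^2/(2K_0)$, by a factor at most $1-\alpha/6$. Since $\pi_\eps(|x|^2)\leqslant K_0$, we get $t_{\rm mix}\leqslant CT/\alpha$.

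(ii) By Proposition~\ref{prop:low}(c), for small $t$, the processes started from two minimizers stay in disjoint balls up to time $tL^2$, each with probability at least $0.9$. Their laws cannot both be within $1/4$ of $\pi_\eps$.

(iii) The lower bound follows from Proposition~\ref{prop:low}(c). For the upper bound we use \eqref{eq:restart} three times. With $T=C$ and $\beta=p$, the mean time to enter $\bigcup_cV_c$ is bounded. By Proposition~\ref{prop:low}(a), with $T=CL$ and $\beta=p/L$, the mean time to enter a core is then at most $CL^2$. Finally, every minimizer is joined to a saddle by an arc, so Theorem~\ref{thm:edge} allows $T=CL^2$ and $\beta=p$ for $\tau_*$.
\end{proof}

\section{Three families of landscapes}\label{sec:land}

The assumptions of Theorem~\ref{thm:mix} concern the global shape of $\Gamma$. We now deduce them from conditions on the Hessian.

\subsection{Ferromagnetic and cooperative potentials}\label{sec:coop}

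Let $\K$ be a closed convex cone with non-empty interior and $\K\cap(-\K)=\{0\}$. Write $x\leqslant x'$ if $x'-x\in\K$, and $x<x'$ if moreover $x\neq x'$. We call $U$ \emph{cooperative} if, for some such cone, $\na^2U$ takes its values in a compact convex set $\mathcal Q$ of symmetric matrices such that
\[
e^{-tQ}(\K\setminus\{0\})\subset\mathrm{int}\,\K\qquad\text{for all }t>0,\ Q\in\mathcal Q .
\]
Here are two examples.
\begin{itemize}
\item The energies \eqref{eq:ferro}, with $\K=\R_+^d$. They include discretized Allen--Cahn energies in an arbitrary external field, with the double well made quadratic at infinity. At weak coupling they can have $2^d$ minimizers and critical points of every index.
\item Potentials with bounded Hessian and a soft direction, which need not be known to the process. This means that $\xi^T\na^2U\xi\geqslant w^T\na^2Uw+\eta$ everywhere, for some unit vector $w$, some $\eta>0$ and all unit vectors $\xi\perp w$. Take $\K=\{z\geqslant|y|\}$ in $\R w\oplus w^\perp$. Along $\dot x=-Qx$, the cross terms cancel in $\frac{\dd}{\dd t}(z^2-|y|^2)$, which is at least $2\eta|y|^2$ on $\partial\K$. If $U$ is also convex in the directions of $w^\perp$, all indices are at most $1$.
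\end{itemize}
By Proposition~\ref{prop:generic}, regularity is generic within each of these classes.

\begin{thm}\label{thm:coop}
Let $U$ be regular and cooperative, with $N>1$ critical points. Then $\C$ has a smallest element $m_-$ and a greatest element $m_+$, both minimizers, and there is an index-1 saddle $s$ such that
\[
\max(t_{m_-},t_{m_+},t_s,t_{\rm mix})\leqslant\eps^{-C}.
\]
If all indices are at most $1$, then $t_c\leqslant CL^{N+2}$ for every $c\in\C$, in particular for the global minimizer, and $pL^2\leqslant t_{\rm mix}\leqslant CL^{N+3}$. In this case, the mean time to go from a minimizer to a small fixed neighbourhood of the saddles is of exact order $\ln^2(1/\eps)$.
\end{thm}

\begin{proof}
By the Perron--Frobenius theorem for cones, $\mathcal S$ is empty and we can take $v_1\in\mathrm{int}\,\K$. Along a gradient descent, $\xi_t=\na U(x_t)$ solves $\dot\xi=-\na^2U(x_t)\xi$. The propagator of this equation preserves $\K$, as a limit of products of matrices $e^{-tQ}$. So if $\na U(x_0)\geqslant0$ the trajectory decreases to a critical point, and if $\na U(x_0)\leqslant0$ it increases to one.

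Next, there is $\eta>0$ such that, for $c\in\C$,
\begin{equation}\label{eq:cone}
x>c\ \text{ and }\ \na U(x)\geqslant0\quad\Longrightarrow\quad\B(x-c,\eta|x-c|)\subset\K .
\end{equation}
Indeed, with $\xi=x-c$ we have $\na U(x)=Q\xi$ for some $Q\in\mathcal Q$. Whenever $\xi>0$ and $Q\xi\geqslant0$, the vector $\xi=e^{-Q}\xi+\int_0^1e^{-tQ}Q\xi\,\dd t$ lies in $\mathrm{int}\,\K$. The set of such pairs $(Q,\xi)$ with $|\xi|=1$ is compact, and \eqref{eq:cone} follows.

Each $c\in\C$ has a branch with $g>0$ and a branch with $g<0$. Let $\gamma$ be the first one. On $\gamma$ we have $\na U=gv_1\geqslant0$, so the set $\C_\gamma=\{c'\in\C,\ c'\leqslant x\}$ is not empty. It does not depend on $x\in\gamma$, because the condition $c'\leqslant x$ is closed, and also open on $\gamma$ by \eqref{eq:cone}. We note three facts.
\begin{itemize}
\item The elements of $\C_\gamma$ are below any end of $\gamma$, by continuity.
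\item If $\gamma$ is not an arc, it is unbounded, and then $\C_\gamma=\C$ by \eqref{eq:cone}.
\item We have $c\in\C_\gamma$ if and only if $c$ is a minimizer. Indeed, near $c$ on $\gamma$, $x-c=zv_1(c)+O(z^2)$ and $g\sim\lambda_1(c)z$, so $z$ has the sign of $\lambda_1(c)$.
\end{itemize}
So if $c$ is a minimizer, either it is the greatest element of $\C$, or $\gamma$ is an arc whose other end satisfies $c'>c$ (the ends differ by Lemma~\ref{lem:parity}). If $c$ is not a minimizer, $\gamma$ is an arc. The symmetric statements hold for the branch with $g<0$.

If $c$ is not a minimizer, its strong unstable manifold provides two gradient descent trajectories, issued from $c$ in the directions $\pm v_1(c)$. Near $c$ they satisfy $\mp\na U\geqslant0$, so they end respectively above and below $c$. Thus every $c$ which is not the greatest element of $\C$ satisfies $c\to c'$ for some $c'>c$. Since $\C$ is finite, it has a greatest element $m_+$, which is a minimizer and is accessible from every critical point. The same holds for $m_-$.

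As $N>1$, the point $m_-$ is an end of an arc, whose other end is not a minimizer. Among the non-minimizers accessible from $m_-$, let $s$ have the lowest energy. All the gradient descents issued from $s$ end at minimizers, and the two monotone ones end at different points. The basins of minimizers are open, so a small sphere in the unstable manifold of $s$ is disconnected. Hence $s$ has index $1$. Theorem~\ref{thm:mix}(i) applies to $m_\pm$ and $s$.

Finally, let all indices be at most $1$. The branch with $g<0$ of a saddle $c$ is an arc. Its other end $c'$ is a minimizer by Lemma~\ref{lem:parity}, and $c<c'$ by the symmetric statement applied to $c'$. So every $c\neq m_+$ is joined by an arc to a greater critical point. Arcs can be used in both directions, hence all critical points are accessible from each other, and all parts of Theorem~\ref{thm:mix} apply.
\end{proof}

\subsection{Potentials with one unstable direction}

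The order structure can be replaced by a topological argument. The two conditions $\lambda_1<\lambda_2$ and index at most $1$ in the next theorem hold as soon as $\lambda_2>\max(0,\lambda_1)$ everywhere. This may be compared with the convexity condition $\lambda_1>0$ for the Langevin diffusion: here the lowest eigenvalue may have any sign.

\begin{thm}\label{thm:one}
Let $U$ be regular, with $\lambda_1<\lambda_2$ everywhere and $N$ critical points, all of index at most $1$. Assume that $\na^2U(x)\to Q$ and $|x|\,|\na^3U(x)|\to0$ at infinity, where $Q$ is positive definite with a simple lowest eigenvalue. Then $t_{\rm mix}\leqslant C\ln^{N+3}(1/\eps)$.
\end{thm}

\begin{proof}
As $r\to\infty$, $r^{-2}U(r\,\cdot)$ converges to $\frac12x^TQx$ in $C^3$ near the unit sphere. For the limit, the equation $P\na U=0$ has exactly two solutions on the sphere, both non-degenerate. So $\Gamma$ meets every large sphere in two points. Since $\Gamma$ is closed in $\R^d$, it consists of one unbounded curve $\Gamma_\infty$ and of loops. By Lemma~\ref{lem:parity}, each loop carries as many minimizers as saddles.

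Let $n_0$ and $n_1$ be the numbers of minimizers and saddles. The degree of $\na U$ is $n_0-n_1=1$. Consider the graph whose vertices are the critical points and whose edges are the $2n_1$ gradient descent trajectories issued from the saddles. It is the global attractor of the gradient flow, hence connected. It has $2n_1+1$ vertices, hence it is a tree.

Fix $c\in\C$, and let $\C'$ be the set of points accessible from $c$, with $n_0'$ minimizers and $n_1'$ saddles. It spans a forest with $n_0'+n_1'$ vertices and $2n_1'$ edges, so $n_0'>n_1'$. On the other hand, $\C'$ contains all the critical points of every component of $\Gamma$ that it meets. Loops do not contribute to $n_0'-n_1'$. So $\C'$ contains all the critical points of $\Gamma_\infty$, and there is at least one. These points are therefore accessible from every $c$, and Theorem~\ref{thm:mix}(i) applies.
\end{proof}

\subsection{Potentials with eigenvalue crossings}

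In a well which stiffens radially, the lowest eigenvectors are tangent to the level sets, and reversing the force along them does not help.

\begin{prop}\label{prop:trap}
Let $U$ have two non-degenerate minimizers. It can be modified in arbitrarily small balls around them, keeping a positive definite Hessian there, so that $t_{\rm mix}\geqslant e^{p/\eps}$ for the new potential and for all its smooth perturbations which are small enough in the uniform $C^2$ norm.
\end{prop}

\begin{proof}
Take one of the minimizers as the origin, with $U(0)=0$, and a small ball on which $\na^2U$ is positive definite. For small $\delta>0$, the function $W=\delta(1+|x|^2+|x|^4)$ is larger than $U$ near $0$ and smaller near the boundary of the ball. In the ball, replace $U$ by $\psi(U,W)$, where $\psi$ is a symmetric mollification of the maximum at a small scale. Since $\psi$ is convex and non-decreasing with $\partial_1\psi+\partial_2\psi=1$, the Hessian stays positive definite. The new potential equals $W$ near $0$, where
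\[
\na^2W=\delta\big((2+4|x|^2)I+8xx^T\big).
\]
On a small closed annulus, the gradient is thus an eigenvector for the largest eigenvalue, which is separated from the others. Let $U$ now denote a $C^2$-small perturbation of the new potential. On the annulus, $|v_1\cdot\na U|\leqslant|\na U|/2$ for every choice of $v_1$. So in both modes the drift $b$ satisfies $b\cdot\na U\leqslant-|\na U|^2/2<0$ there.

Choose $U(0)<h_1<h_2$ such that, if $\mathcal W$ is the component of $0$ in $\{U<h_2\}$, the shell $\mathcal W\cap\{U\geqslant h_1\}$ lies in the annulus. The function $f=e^{(U-h_1)/(4\eps)}$ satisfies
\[
\mathcal Lf=\frac f{4\eps}\Big(b\cdot\na U+\frac14|\na U|^2+\eps\Delta U\Big).
\]
This is negative on the shell, and at most $C/\eps$ on the rest of $\mathcal W$. By Dynkin's formula,
\[
\P_0\big(\tau(\mathcal W^c)\leqslant t\big)\leqslant(1+Ct/\eps)\,e^{-(h_2-h_1)/(4\eps)} .
\]
Do the same at the second minimizer, and conclude as in Theorem~\ref{thm:mix}(ii).
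\end{proof}

Start from a double well which satisfies the assumptions of Theorem~\ref{thm:one}, apply this modification, and then Proposition~\ref{prop:generic} with a small polynomial. The resulting potential satisfies all these assumptions except $\lambda_1<\lambda_2$, and its mixing time is exponential. So the absence of crossings cannot be dropped from that theorem.

\end{document}
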